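# A FINITE CONVERGENCE TEST FOR NEWTON'S METHOD UNDER VECTOR MAJORANTS OF THE SECOND FRÉCHET DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the second derivative of an operator is bounded block by block, Newton's method is majorized by Newton's method, started at zero, for a system $t=\eta+G(t)$ in $N$ nonnegative unknowns. Assume that the first and second partial derivatives of $G$ are nonnegative and that the second ones are nondecreasing. We prove that if the spectral radius of $G'$ stays below one for $N+1+\lceil\log_2(1/\varepsilon)\rceil$ steps, then the system with $(1-\varepsilon)\eta$ in place of $\eta$ has a solution below the last iterate. The number of steps is independent of $G$ and $\eta$. For $N\ge2$, at least $N-1+\frac12\log_2(1/\varepsilon)$ steps are needed. If $G'$ is only nonnegative and nondecreasing, $O(N\log(2N/\varepsilon))$ steps give the same conclusion for $t=(1-\varepsilon)(\eta+G(t))$. We deduce a finite semilocal test in Banach spaces and coefficient-free backward error bounds for monotone polynomial systems. For polynomial equations of fixed degree, we also obtain an approximation scheme, polynomial in arithmetic operations, for the Kantorovich–Huang–Gutiérrez condition in the best norm.

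**MSC 2000.** 65J15, 65H10, 47H07, 49M15.

**Keywords.** Newton's method, semilocal convergence, majorizing sequence, recurrent functions, vector norm, monotone polynomial system, backward error.

## 1. INTRODUCTION

Let $F$ be a twice Fréchet differentiable operator from an open convex subset $\mathcal D$ of a Banach space $\mathcal X$ into a Banach space $\mathcal Y$. A semilocal theorem guarantees, from bounds centered at a point $x_0$, that the equation

$$F(x)=0\tag{1.1}$$

has a solution and that Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0)\tag{1.2}$$

converges to it. Write $\Gamma=F'(x_0)^{-1}$ and suppose that

$$\|\Gamma F(x_0)\|\le\eta,\qquad\|\Gamma F''(x_0)\|\le c,\qquad\|\Gamma(F''(x)-F''(x_0))\|\le a\|x-x_0\|.\tag{1.3}$$

Gutiérrez [8], extending Huang [9], proved convergence when

$$t=\eta+\tfrac c2t^2+\tfrac a6t^3\tag{1.4}$$

has a nonnegative solution and $\mathcal D$ contains the corresponding ball. For $a=0$ this is Kantorovich's condition $c\eta\le\frac12$. Argyros and Hilout [1] added the bound $\|\Gamma(F'(x)-F'(x_0))\|\le b\|x-x_0\|$ and used the majorizing sequence

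$$t_0=0,\quad d_0=\eta,\quad t_{j+1}=t_j+d_j,\quad d_{j+1}=\frac{c+a(t_j+d_j/3)}{2(1-bt_{j+1})}\,d_j^2.\tag{1.5}$$

The convergence of such a sequence involves infinitely many inequalities. The recurrent functions of [1] replace them by finitely many, and give up part of the range of $\eta$ in doing so. This raises the question studied here: *how many terms of a majorizing sequence decide its convergence, up to a prescribed loss in $\eta$?*

For the scalar sequence (1.5) the answer is elementary (Remark 12). The substantial case is that of vector majorants, which go back to Kantorovich [10]. If $\mathcal X$ is split into $N$ blocks and (1.3) is imposed block by block, then (1.4) becomes a system

$$t=\eta+G(t),\qquad t\in\mathbb R_+^N,\tag{1.6}$$

with $\eta\in\mathbb R_+^N$. It can be solvable when (1.4) fails in every norm (Example 13), but no formula like $c\eta\le\frac12$ is available for it. Already for quadratic $G$, deciding solvability exactly is at least as hard as deciding the sign of an arithmetic circuit [14].

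We call $G\in C^2(\mathbb R_+^N,\mathbb R^N)$ a *majorant* if $G(0)=0$, all its first and second partial derivatives are nonnegative, and the second ones are nondecreasing in every variable. Polynomials with nonnegative coefficients and no constant term are majorants. The *sequence for $\eta$* is the Newton sequence $\{t_j\}$ for (1.6) with $t_0=0$. It is *regular up to $n$* if the spectral radius satisfies $\rho(G'(t_j))<1$ for $0\le j\le n$, and *regular* if this holds for all $j$. The least solution of (1.6), when there is one, is denoted by $t^\star(\eta)$.

The main result (Theorem 3 and Corollary 4) is the following. For every majorant and $0<\varepsilon<1$, regularity up to

$$n=N+1+\lceil\log_2(1/\varepsilon)\rceil\tag{1.7}$$

implies that $t^\star((1-\varepsilon)\eta)$ exists and is at most $t_n$. Solvability is not assumed, and no Lipschitz constant, degree or condition number enters (1.7). We also prove:

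(a) For $N\ge2$, the number (1.7) cannot be lowered below $N-1+\frac12\log_2(1/\varepsilon)$ (Proposition 5).

(b) If $G'$ is merely continuous, nonnegative and nondecreasing, then $O(N\log(2N/\varepsilon))$ steps suffice, with the factor $1-\varepsilon$ applied to the whole right side of (1.6). For $N\ge4$ and small $\varepsilon$, this is optimal within a factor $O(\log N)$ (Theorem 6 and Proposition 7).

(c) Under block bounds on $F''$ and the usual domain condition, the finite test gives convergence of (1.2), with error bounds and a uniqueness region (Theorem 9).

(d) For polynomial $F$ of fixed degree and for fixed $\varepsilon$, polynomially many arithmetic operations decide, up to a factor $1-\varepsilon$ in the residual, whether the scalar condition holds in *some* norm (Theorem 10).

Monotone convergence of Newton's method for systems like (1.6) is classical [11], [15]. Its speed has been studied closely for monotone polynomial systems, which also describe branching processes and recursive Markov chains [7]. Esparza, Kiefer and Luttenberger [5] showed that one correct bit of $t^\star(\eta)$ can take exponentially many steps. Stewart, Etessami and Yannakakis [14] bounded the number of steps that a decomposed method needs for a given forward error. Their bound depends on the coefficients and is exponential in $N$ in the worst case.

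For every such system with a positive least solution, our theorem gives

$$t^\star((1-\varepsilon)\eta)\le t_n\le t^\star(\eta),\tag{1.8}$$

with $n$ as in (1.7). Thus the slow examples are explained by the sensitivity of the solution to $\eta$. We know of no earlier bound of this type that is uniform in the data.

Two ingredients have clear ancestors. The squaring of a small parameter at each step is the usual mechanism of quadratic convergence, and appears for generating functions in [12]. The term $N$ parallels the theorem that Newton's method over a commutative idempotent semiring stops after $N$ steps [6].

All operation counts below refer to exact arithmetic. The factor two between the coefficients of $\log_2(1/\varepsilon)$ in (1.7) and (a) is left open.

## 2. MAJORIZING SEQUENCES

Inequalities between vectors or matrices, including strict ones, are meant entry by entry. We write $t(i)$ for the $i$th coordinate of $t$, and $u\wedge v$ for the entrywise minimum.

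We use two standard facts [2]. If $0\le A\le A'$ and $\rho(A')<1$, then $\rho(A)\le\rho(A')$ and $I\le(I-A)^{-1}\le(I-A')^{-1}$. If $A\ge0$, $w\ge0$ and $w-Aw>0$, then $\rho(A)<1$.

Let $G$ be a majorant. For $t,d\ge0$ put

$$Q(t,d)=G(t+d)-G(t)-G'(t)d=\int_0^1(1-\sigma)\,G''(t+\sigma d)(d,d)\,\mathrm d\sigma.\tag{2.1}$$

Then $Q$ is nonnegative and nondecreasing in both arguments, and

$$Q(t,\zeta d)\le\zeta^2Q(t,d)\qquad(0\le\zeta\le1).\tag{2.2}$$

The *orbit* of a pair $(t,r)$ of nonnegative vectors is defined by $t_0=t$, $r_0=r$ and

$$d_j=(I-G'(t_j))^{-1}r_j,\qquad t_{j+1}=t_j+d_j,\qquad r_{j+1}=Q(t_j,d_j),\tag{2.3}$$

as long as $\rho(G'(t_j))<1$. Regularity of an orbit is defined as in Section 1. By induction,

$$r_j=r+G(t_j)-G(t)-(t_j-t).\tag{2.4}$$

In particular, the orbit of $(0,\eta)$ is the sequence for $\eta$.

**Lemma 1.** (a) *Let the orbit of $(\bar t,\bar r)$ be regular up to $n$. Suppose $t\le\bar t$ and $r\le\zeta\bar r$, where $0\le\zeta\le1$. Then the orbit of $(t,r)$ is regular up to $n$, and*

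$$t_j\le\bar t_j,\qquad r_j\le\zeta^{2^j}\bar r_j,\qquad d_j\le\zeta^{2^j}\bar d_j\qquad(j\le n).$$

(b) *Suppose $h\ge0$ satisfies*

$$r+G(t+h)-G(t)\le h.\tag{2.5}$$

*Then every term of the orbit of $(t,r)$ satisfies $t_j\le t+h$. If also $\rho(G'(t+h))<1$, the orbit is regular.*

*Proof.* (a) The first two inequalities at index $j$ give regularity at $j$ and the third inequality. By (2.2) and the monotonicity of $Q$, the first two then hold at index $j+1$.

(b) Let $e=t+h-t_j\ge0$. Subtracting (2.4) from (2.5) gives

$$e\ge r_j+G(t_j+e)-G(t_j)\ge r_j+G'(t_j)e.$$

If $\rho(G'(t_j))<1$, then $e\ge d_j$, that is, $t_{j+1}\le t+h$. The last assertion follows from $G'(t_j)\le G'(t+h)$. □

The next lemma is the place where the dimension enters.

**Lemma 2.** *Let the orbit of $(t,r)$ be regular up to $N$. Put*

$$R=(I-G'(t))^{-1},\qquad\varphi(h)=R\,(r+Q(t,h)),\qquad v=\varphi^N(0),\tag{2.6}$$

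*where $\varphi^N$ is the $N$th iterate of $\varphi$. Then $v\le t_N-t$. Moreover, the orbit of $(t,r/4)$ is regular and stays below $t+v/2$.*

*Proof.* The map $\varphi$ is nondecreasing. By (2.4),

$$\varphi(t_j-t)=t_j-t+Rr_j\le t_{j+1}-t.$$

Hence the vectors $v_j=\varphi^j(0)$ increase and satisfy $v_j\le t_j-t$ for $j\le N$. On the box $[0,v]$ we therefore have

$$0\le\varphi'(h)\le B:=R\,(G'(t_N)-G'(t)).$$

Let $\mathbf 1=(1,\dots,1)$ and $w=(I-G'(t_N))^{-1}\mathbf 1$. Then $w-Bw=R\mathbf 1>0$, so $\rho(B)<1$.

The map $h\mapsto\frac12\varphi(h\wedge v)$ is continuous, nondecreasing and bounded on $\mathbb R_+^N$. Its iterates from $0$ therefore converge to a fixed point $u$. We claim that $u\le v$.

Put $e_j=u-u\wedge v_j$, and let $S_j=\{i:u(i)>v_j(i)\}$ be the support of $e_j$. These sets decrease with $j$. For $j<N$,

$$2u=\varphi(u\wedge v)\le\varphi(u\wedge v_j)+B\,(u\wedge v-u\wedge v_j)\le v_{j+1}+Be_j.$$

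Consequently

$$(Be_j)(i)>u(i)\ge e_j(i)\qquad(i\in S_{j+1}).$$

If $S_{j+1}=S_j\ne\emptyset$, then $Be_j\ge e_j$ with $e_j\ge0$ and $e_j\ne0$. This contradicts $\rho(B)<1$. So each nonempty $S_j$ loses an element at the next step, and $S_N=\emptyset$. The claim follows, and

$$0\le u\le v,\qquad\tfrac12\varphi(u)=u.\tag{2.7}$$

Now set $h=R\,(r/4+Q(t,u/2))$. By (2.2) and (2.7), $h\le\varphi(u)/4=u/2$. Hence

$$(I-G'(t))h=r/4+Q(t,u/2)\ge r/4+Q(t,h),$$

which is (2.5) for the pair $(t,r/4)$. Since $t+h\le t+v/2\le t_N$, Lemma 1(b) applies. □

**Theorem 3.** *Let $G$ be a majorant in $N$ variables and let $\eta\ge0$. Let $k\ge0$ be an integer, and let $\kappa>1$ and $\mu\ge1$ satisfy $\kappa^{2^k}\ge4\mu$. Assume that the sequence $\{s_j\}$ for $\kappa\eta$ is regular up to $N+k$.*

*Then the sequence $\{t_j\}$ for $\eta$ is regular and increases to the least solution $t^\star$ of (1.6). Moreover, $t^\star\le s_{N+k}$ and*

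$$t^\star-t_{k+j}\le\tfrac12\,\mu^{-2^j}\,(s_{N+k}-s_k)\qquad(j\ge0).\tag{2.8}$$

*If $G$ is a polynomial of degree at most $m$, where $m\ge2$, then also*

$$t^\star-t_{k+j}\le(4\mu)^{m^{N-1}}\mu^{-2^j}\,t^\star\qquad(j\ge0).\tag{2.9}$$

*Proof.* Let $\bar r_j$ be the residuals of $\{s_j\}$. Lemma 1(a), with $\zeta=1/\kappa$, shows that $\{t_j\}$ is regular up to $k$ and that

$$t_k\le s_k,\qquad4\mu r_k\le\bar r_k.$$

By the same lemma with $\zeta=1$, the orbit of $(t_k,4\mu r_k)$ is regular up to $N$, and its steps are at most those of the orbit of $(s_k,\bar r_k)$.

Apply Lemma 2 to $(t_k,4\mu r_k)$. It shows that the orbit of $(t_k,\mu r_k)$ is regular and that its steps $d_l'$ satisfy

$$\sum_{l\ge0}d_l'\le\tfrac12v\le\tfrac12(s_{N+k}-s_k).$$

A third application of Lemma 1(a), with $\zeta=1/\mu$, shows that the orbit of $(t_k,r_k)$ is regular and that $d_{k+l}\le\mu^{-2^l}d_l'$. Thus $\{t_j\}$ has a limit $t^\star\le s_{N+k}$, and

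$$t^\star-t_{k+j}\le\tfrac12\mu^{-2^j}v.\tag{2.10}$$

This gives (2.8). Since $0\le r_j\le d_j\to0$, the limit solves (1.6). By Lemma 1(b), it lies below every other solution.

Suppose finally that $G$ is a polynomial of degree at most $m$. Since $G''$ is nonnegative and nondecreasing, (2.9) is a statement about how fast $Q$ can grow. Here and below, *polynomial majorant* means one with nonnegative coefficients, as in Section 1, and (2.9) is asserted for these. For them, $Q(t,\lambda h)\le\lambda^mQ(t,h)$ when $\lambda\ge1$. Let $\varphi$ and $\varphi_1$ be the maps (2.6) for $(t_k,4\mu r_k)$ and $(t_k,r_k)$. Induction gives

$$\varphi^l(0)\le(4\mu)^{m^{l-1}}\varphi_1^l(0)\qquad(l\ge1).$$

Also $\varphi_1^N(0)\le t_{k+N}-t_k\le t^\star$, by Lemma 2. Now (2.9) follows from (2.10). □

**Corollary 4.** *Let $G$ be a majorant, let $0<\varepsilon<1$, and let $\{t_j\}$ be the sequence for $\eta$.*

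(a) *If $\{t_j\}$ is regular up to the index $n$ in (1.7), then $t^\star((1-\varepsilon)\eta)$ exists and is at most $t_n$. If (1.6) is solvable as well, then (1.8) holds.*

(b) *If $\eta>0$ and $\{t_j\}$ is not regular, then $t=\lambda\eta+G(t)$ has no nonnegative solution for any $\lambda>1$.*

(c) *Let $G$ be a polynomial with nonnegative coefficients, of degree at most $m$, where $m\ge2$. Let the sequence for $(1+\delta)\eta$ be regular, where $0<\delta\le1$. Then $t_j\ge(1-\varepsilon)t^\star(\eta)$ as soon as*

$$j\ge\lceil\log_2(3/\delta)\rceil+\big\lceil\log_2\big(3m^{N-1}+\log_2(1/\varepsilon)\big)\big\rceil.$$

*Proof.* (a) Apply Theorem 3 to $(1-\varepsilon)\eta$, with $\kappa=1/(1-\varepsilon)$, $\mu=1$ and $k=n-N$. Since $2^k\ge2/\varepsilon$, we have $\kappa^{2^k}\ge e^2>4$. The upper bound in (1.8) is Lemma 1(b).

(b) Suppose that $u$ is such a solution. By Lemma 1(b), every term of the sequence satisfies $e=u-t_j\ge0$. As in the proof of that lemma, $e-G'(t_j)e\ge(\lambda-1)\eta>0$. Hence $\rho(G'(t_j))<1$ for every $j$.

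(c) Use (2.9) with $\kappa=1+\delta\ge2^\delta$, $\mu=2$ and $k=\lceil\log_2(3/\delta)\rceil$. □

If $G$ is a polynomial with nonnegative coefficients and $t^\star(\eta)$ exists and is positive, then the Neumann series of $G'(t_j)$ converges for every $j$ [5]. So for these systems the regularity needed for (1.8) is automatic.

**Proposition 5.** *Let $N\ge2$, $n\ge N-1$ and $0<\varepsilon<4^{N-n-1}$. There are a polynomial majorant $G$ and a vector $\eta\ge0$ such that the sequence for $\eta$ is regular up to $n$, but $t=(1-\varepsilon)\eta+G(t)$ has no nonnegative solution.*

*Proof.* Put $k=n-N+1$ and $\tau=1-\sqrt\varepsilon$, so that $\tau>1-2^{-k}$. Take $\eta=(\frac12,0,\dots,0)$ and

$$G_1(\xi)=\tfrac12\xi_1^2,\qquad G_2(\xi)=(\xi_1/\tau)^{M_2},\qquad G_i(\xi)=\xi_{i-1}^{M_i}\quad(3\le i\le N),$$

and then add $\xi_N^2$ to $G_N$. A solution for $(1-\varepsilon)\eta$ would have $\xi_1\ge\tau$. It would follow that $\xi_i\ge1$ for $i\ge2$, and that $\xi_N\ge1+\xi_N^2$. This is impossible.

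For $\eta$ itself, $t_j(1)=1-2^{-j}$, which is less than $\tau$ for $j\le k$. The system is triangular, so the first $i-1$ coordinates of the iterates do not depend on $M_i$. At any fixed point of $[0,1)$, both $\xi^M$ and its derivative tend to zero as $M\to\infty$. We can therefore choose $M_2,\dots,M_N$ in turn so that

$$t_j(i)\le\tfrac14\qquad(j\le k+i-1).$$

For $j\le n$, the triangular matrix $G'(t_j)$ has diagonal $(t_j(1),0,\dots,0,2t_j(N))$. Its spectral radius is less than one. □

In particular, fewer than $N$ steps certify no fixed positive multiple of $\eta$.

We now drop the monotonicity of $G''$. Inequality (2.2) is lost, but a bound independent of $G$ survives. For $N=1$ the result is close to Radzik's analysis of Newton's method for convex functions [13].

**Theorem 6.** *Let $G\in C^1(\mathbb R_+^N,\mathbb R^N)$ satisfy $G(0)=0$, and let $G'$ be nonnegative and nondecreasing. Let $\eta\ge0$, $0<\varepsilon<1$, and let the integer $n\ge1$ satisfy*

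$$n\ge N\log_2(8n/\varepsilon^2).\tag{2.11}$$

*If the sequence for $\eta$ is regular up to $n$, then $t=(1-\varepsilon)(\eta+G(t))$ has a solution in $[0,t_n]$.*

*Proof.* Put $\Psi=\eta+G$, $\theta=1-\varepsilon/2$ and $\tau=\varepsilon/(2n)$. Define $Q$ by the first equality in (2.1). We run Newton's method for $\theta\Psi$ and discard small residuals. Let $v_0=0$, $p_0=\theta\eta$, and

$$B_j=\theta G'(v_j),\quad R_j=(I-B_j)^{-1},\quad v_{j+1}=v_j+R_jp_j,\quad q_{j+1}=\theta Q(v_j,R_jp_j).$$

Set $p_{j+1}(i)=q_{j+1}(i)$ if $q_{j+1}(i)\ge\tau v_{j+1}(i)$, and $p_{j+1}(i)=0$ otherwise. By induction,

$$\theta\Psi(v_j)-v_j=p_j+\sum_{l=1}^j(q_l-p_l),\qquad0\le q_l-p_l\le\tau v_l.\tag{2.12}$$

We first check that $v_j\le t_j$ for $j\le n$, so that the construction is well defined. Assume this for some $j<n$. Then (2.12) and the monotonicity of $G'$ give, respectively,

$$v_{j+1}\le\Psi(v_j)+G'(v_j)(v_{j+1}-v_j),\qquad t_{j+1}\ge\Psi(v_j)+G'(v_j)(t_{j+1}-v_j).$$

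Since $\rho(G'(v_j))<1$, it follows that $v_{j+1}\le t_{j+1}$.

It suffices to prove that $p_n=0$. Indeed, (2.12) then gives $\theta\Psi(v_n)\le(1+\varepsilon/2)v_n$, and so $(1-\varepsilon)\Psi(v_n)\le v_n$. The iterates of $(1-\varepsilon)\Psi$ from $0$ then converge to the required solution.

Let $M_j=(B_{j+1}-B_j)R_j\ge0$. We have

$$p_{j+1}\le M_jp_j,\qquad M_{j+1}M_j=(B_{j+2}-B_{j+1})(R_{j+1}-R_j)\le M_{j+1}.\tag{2.13}$$

Consider the function $L(B)=-\ln\det(I-B)=\sum_{l\ge1}\operatorname{tr}(B^l)/l$. Its derivative along the segment from $B_j$ to $B_{j+1}$ is at least $\operatorname{tr}M_j$. Also $L(B_0)\ge0$ and $\rho(B_n)\le\theta$. Writing $Z_i=\sum_{j<n}M_j(i,i)$, we obtain

$$\sum_iZ_i\le L(B_n)\le N\ln(2/\varepsilon).\tag{2.14}$$

Suppose that $p_n(i_n)>0$ for some index $i_n$. Define a Markov chain $i_n,i_{n-1},\dots,i_0$ by

$$\Pr(i_j=i'\mid i_{j+1}=i)=\frac{M_j(i,i')\,p_j(i')}{(M_jp_j)(i)}\le\frac{M_j(i,i')\,p_j(i')}{p_{j+1}(i)}.$$

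The chain is well defined, and it only visits states with $p_j(i_j)>0$. By (2.13), $M_{l-1}\cdots M_j\le M_{l-1}$ for $j<l$. Hence, for $K\ge1$ and $j_0<\dots<j_K$ with $p_{j_K}(i)>0$,

$$\Pr(i_{j_0}=\dots=i_{j_K}=i)\le\frac{p_{j_0}(i)}{p_{j_K}(i)}\prod_{l=1}^KM_{j_l-1}(i,i).$$

The discarding rule gives

$$\sum_{j<j_K}p_j(i)\le v_{j_K}(i)\le p_{j_K}(i)/\tau.$$

Let $V_i$ be the number of visits to $i$. Summing first over $j_0$ and then over $j_1<\dots<j_K$, we find

$$\mathbb E\binom{V_i}{K+1}\le\frac{Z_i^K}{\tau\,K!}.$$

Summing over $K\ge1$ yields

$$\mathbb E\,2^{V_i-1}\le\mathbb E\,(2^{V_i}-V_i)\le1+\frac{e^{Z_i}-1}\tau\le\frac{e^{Z_i}}\tau.$$

By Jensen's inequality and (2.14),

$$n+1=\sum_i\mathbb EV_i\le N\log_2(2/\tau)+N\log_2(2/\varepsilon)=N\log_2(8n/\varepsilon^2).$$

This contradicts (2.11). □

In this larger class, the sum in (1.7) really is replaced by a product.

**Proposition 7.** *Let $N\ge4$ and $L\ge1$ be integers, and let $0<\varepsilon<\frac12(16N)^{-L-1}$. There are $G$ and $\eta$ as in Theorem 6, with a regular sequence, such that $t=(1-\varepsilon)(\eta+G(t))$ has no solution in $[0,t_n]$ for $n<N(L+1)$.*

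*Proof.* Given $y>0$, we construct a convex $C^1$ function $g$ on $[0,\infty)$, with $g(0)=g'(0)=0$. Along with it we construct the Newton iterates $\tau_j$ and residuals $r_j$ for $\tau=y+g(\tau)$.

Start from $\tau_0=0$ and $r_0=y$, and put $\tau_{j+1}=\tau_j+N^jr_j$. For $j<L$, let $g'$ rise on $[\tau_j,\tau_{j+1}]$ from $1-N^{-j}$ to $1-N^{-j-1}$, so quickly that

$$(1-2/N)r_j\le r_{j+1}\le r_j.$$

Keep $g'$ constant beyond $\tau_L$. Then $\tau_{L+1}$ solves the equation, and $\tau_{L+1}\le2yN^L$. Choose also a convex $C^1$ function $f$ that vanishes on $[0,\tau_L]$ and satisfies $f'\le N^{-L}$ and $f(\tau_{L+1})\ge(1-2/N)r_L$. The number $y'=f(\tau_{L+1})$ lies between $(1-2/N)^{L+1}y$ and $y$.

Starting with $y_1=1$, repeat this construction to obtain $g_i$, $f_i$ and $y_{i+1}=y_i'$ for $1\le i\le N$. Define $\Psi=\eta+G$ by

$$\Psi_1(\xi)=1+g_1(\xi_1),\qquad\Psi_i(\xi)=f_{i-1}(\xi_{i-1})+g_i(\xi_i)\quad(i\ge2).$$

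The Jacobian is triangular with diagonal entries below one, so the sequence is regular. The coordinates move one after another, each for $L+1$ steps, and reach a solution $t^\star$.

Suppose that $u=(1-\varepsilon)\Psi(u)$ and $0\le u\le t_n$, where $n<N(L+1)$. Then $f_N(u(N))=0$. Put $\delta_0=0$ and $\delta_i=y_{i+1}-f_i(u(i))$. Since $f_i'\le1-g_i'$, subtracting the equations for $t^\star(i)$ and $u(i)$ gives

$$\delta_i\le\delta_{i-1}+\varepsilon\Psi_i(u)\le\delta_{i-1}+2\varepsilon N^L.$$

Thus $2\varepsilon N^{L+1}\ge y_{N+1}\ge(1-2/N)^{N(L+1)}\ge16^{-L-1}$, contrary to the choice of $\varepsilon$. □

For polynomials, the finite test extends to orders that are not lattices.

**Lemma 8.** *Let an $N$-dimensional real space be ordered by a closed pointed convex cone $K$ with nonempty interior. Let $G(t)=\sum_{l=1}^mG_l(t,\dots,t)$, where $G_l$ is symmetric, $l$-linear and maps $K^l$ into $K$. Let $\eta\in K$ and $\kappa>1$, and suppose that*

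$$\kappa^{2^k}\ge(2m+2)^{2N}.$$

*If the sequence for $\kappa\eta$ is regular up to $N+k$, then $t=\eta+G(t)$ has a solution $t^\star\in K$ with $\rho(G'(t^\star))<1$.*

*Proof.* Order intervals are compact. The two facts quoted at the start of this section remain valid when "$>0$" means "in the interior of $K$" [2]. So Lemma 1 and the first paragraph of the proof of Lemma 2 are unchanged, with an interior point of $K$ in place of $\mathbf 1$. We keep the notation $\varphi,v,B,w$ of that proof.

Put $\theta_0=(2m+2)^{-N}$. It suffices to find $u\in[0,v]$ with $\theta_0\varphi(u)\le u$. The remaining steps of Lemma 2 and Theorem 3 then apply, with $\theta_0$ and $\theta_0^2$ in place of $\frac12$ and $\frac14$.

By compactness, there is a largest $\theta_1\in[0,\theta_0]$ such that $\theta_1\varphi(h)\le h$ for some $h\in[0,v]$. Suppose that $\theta_1<\theta_0$. For small $\sigma>0$, the point $h'=h+\sigma w$ satisfies $\rho(\varphi'(h'))<1$ and

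$$h'-\theta_1\varphi(h')\ge\sigma(1-\theta_1)w+O(\sigma^2)\in\operatorname{int}K.$$

Hence $\theta\varphi(h')\le h'$ for some $\theta\in(\theta_1,\theta_0]$. The iterates $q_j=(\theta\varphi)^j(0)$ increase to a fixed point $u\le h'$.

Let $C=\theta\varphi'(u)$. Then $\rho(C)\le\theta$, and $Cu\le mu$ by Euler's identity. Also $u-q_{j+1}\le C(u-q_j)$. The Cayley–Hamilton theorem gives

$$u-q_N\le C^Nu\le\sum_{l=1}^N\binom Nl\theta^lm^{N-l}u\le N\theta(m+1)^{N-1}u\le\tfrac12u.$$

Therefore $u\le2q_N\le2\theta v\le v$. This contradicts the choice of $\theta_1$. □

## 3. SEMILOCAL CONVERGENCE ANALYSIS OF NEWTON'S METHOD

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_N$ be a product of Banach spaces. Write $|x|\in\mathbb R_+^N$ for the vector of the norms of the blocks of $x$, and put $\overline U(x_0,t)=\{x:|x-x_0|\le t\}$. Combining Theorem 3 with the classical majorant argument gives the following result.

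**Theorem 9.** *Let $F:\mathcal D\subseteq\mathcal X\to\mathcal Y$ be twice Fréchet differentiable, and suppose that $\Gamma=F'(x_0)^{-1}$ exists. Let $G$ be a majorant with $G'(0)=0$ such that, for all $x\in\mathcal D$ and $u,v\in\mathcal X$,*

$$|\Gamma F(x_0)|\le\eta,\qquad|\Gamma F''(x)(u,v)|\le G''(|x-x_0|)(|u|,|v|).\tag{3.1}$$

*Assume the hypotheses of Theorem 3, and assume that $\overline U(x_0,t^\star)\subseteq\mathcal D$.*

*Then the iterates (1.2) are well defined, stay in $\overline U(x_0,t^\star)$, and converge to a solution $x^\star$ of (1.1). This is the only solution in $\overline U(x_0,s_{N+k})\cap\mathcal D$. Moreover,*

$$|x_{n+1}-x_n|\le t_{n+1}-t_n,\qquad|x^\star-x_n|\le t^\star-t_n,\tag{3.2}$$

*and the last vector is bounded as in Theorem 3.*

*Proof.* The mean value inequality, applied in each block, gives

$$|(I-\Gamma F'(x))v|\le G'(|x-x_0|)\,|v|.\tag{3.3}$$

Assume that $|x_n-x_0|\le t_n$ and $|\Gamma F(x_n)|\le r_n$, as is true for $n=0$. By (3.3) and the Neumann series, $F'(x_n)$ is invertible and

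$$|x_{n+1}-x_n|\le(I-G'(t_n))^{-1}r_n=d_n.$$

So $|x_{n+1}-x_0|\le t_{n+1}$. Taylor's inequality and (3.1) give $|\Gamma F(x_{n+1})|\le Q(t_n,d_n)=r_{n+1}$, which closes the induction. Convergence and (3.2) follow, and $F(x^\star)=0$ because $r_n\to0$.

If $y$ is a solution in $\overline U(x_0,s_{N+k})\cap\mathcal D$, then (3.3) gives $|y-x^\star|\le G'(s_{N+k})|y-x^\star|$. Since $\rho(G'(s_{N+k}))<1$, we conclude that $y=x^\star$. □

The block form of (1.3) is the case $G(t)=\frac12c(t,t)+\frac16a(t,t,t)$, where $c$ and $a$ are symmetric multilinear maps with nonnegative coefficients. Center conditions on higher derivatives give polynomials of higher degree, and the length of the test is the same for all of them.

We next return to scalar conditions. Let $F:\mathbb R^p\to\mathbb R^p$ be a polynomial map of degree at most $m$, and write

$$u-\Gamma F(x_0+u)=B_0+\sum_{l=2}^mB_l(u,\dots,u),$$

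with $B_l$ symmetric and $l$-linear. We say that $T(\lambda)$ holds if, *for some norm* on $\mathbb R^p$ and some $t>0$,

$$\lambda\|B_0\|+\sum_{l=2}^m\|B_l\|\,t^l\le t.\tag{3.4}$$

For $m=2$ and $m=3$, $T(1)$ is the condition of Kantorovich and of Huang–Gutiérrez, respectively, with a free choice of norm.

The problem is related to the growth of bilinear maps, for which exact threshold questions are undecidable [4]. We use tensor powers, as Blondel and Nesterov [3] did for the joint spectral radius. Here they lead to a nonlinear equation, and Lemma 8 bounds the work needed to test it.

**Theorem 10.** *Fix $m\ge2$ and $0<\varepsilon<1$. There is an algorithm that takes $B_0,B_2,\dots,B_m$ as input, accepts if $T(1)$ holds, and rejects if $T(1-\varepsilon)$ fails. Its number of arithmetic operations and comparisons is bounded by a polynomial in $p$, independently of the coefficients.*

*Proof.* Choose integers $L$ and $q$ so that, with $\omega=1+m/L$,

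$$\lambda:=12^{-1/(2q)}\omega^{-2}\ge1-\varepsilon.$$

Consider all lists $(\beta_0,\beta_2,\dots,\beta_m)$ of positive multiples of $1/L$ with sum at most $\omega$. For each list put $C_l=(B_l/\beta_l)^{\otimes q}$. This is an $l$-linear map on $E=(\mathbb R^p)^{\otimes q}$, which we identify with a matrix acting on $E^{\otimes l}$. On the symmetric matrices over $E$, ordered by the semidefinite cone, define

$$\eta=\tfrac16C_0C_0^{T},\qquad G(P)=\sum_{l=2}^mC_lP^{\otimes l}C_l^{T}.$$

Let $N\le p^{2q}$ be the dimension of this space, and let $k=\lceil\log_2(2N\log_2(2m+2))\rceil$. The algorithm accepts if, for some list, the sequence for $\eta$ is regular up to $N+k$.

For a positive linear map $A$ on this space, $\rho(A)<1$ holds exactly when $W=I+A(W)$ has a unique solution and that solution is positive definite. So regularity is tested by Gaussian elimination, and the total cost is polynomial in $p$.

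*Suppose that $T(1)$ holds.* Rescale the norm so that $t=1$ in (3.4). Some list then satisfies $\|B_l\|\le\beta_l$ for all $l$, and $\|C_l\|\le1$ in the projective tensor norm on $E$. Give the symmetric matrices the norm whose unit ball is the convex hull of $\{\pm uu^T:\|u\|\le1\}$. In this norm $\|\eta\|\le\frac16$, and each multilinear coefficient of $G$ has norm at most one.

Thus $P-\eta-G(P)$ satisfies (3.1) with one block, residual bound $\frac16$ and majorant $g(\tau)=\tau^2+\dots+\tau^m$. We have $\frac16+g(\frac14)\le\frac14$ and $g'(\frac14)\le\frac79$. By Lemma 1(b) and the induction in the proof of Theorem 9, the iterates satisfy $\|G'(P_j)\|\le\frac79$. The algorithm accepts.

*Suppose that the algorithm accepts.* Lemma 8, with $\kappa=2$, gives $P\succeq0$ with $P=\eta/2+G(P)$ and $\rho(G'(P))<1$. Let $W=I+G'(P)W$. For small $\sigma>0$, the matrix $S=P+\sigma W$ is positive definite and satisfies $S\succeq\eta/2+G(S)$.

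Let $\|\cdot\|_S$ be the Euclidean norm on $E$ with unit ball $\{u:uu^T\preceq S\}$. Then $\|C_0\|_S\le\sqrt{12}$. If $\|u_i\|_S\le1$ for $i\le l$ and $z=C_l(u_1,\dots,u_l)$, then

$$zz^T\preceq C_lS^{\otimes l}C_l^T\preceq S.$$

The set $\mathcal B=\{u\in\mathbb R^p:\|u^{\otimes q}\|_S\le1\}$ is a compact symmetric neighborhood of zero. By the last inequality, $B_l/\beta_l$ maps $\mathcal B^l$ into $\mathcal B$ for $l\ge2$. In the norm whose unit ball is the convex hull of $\mathcal B$, we obtain

$$\|B_0\|\le12^{1/(2q)}\beta_0,\qquad\|B_l\|\le\beta_l\quad(l\ge2).$$

With $t=1/\omega$, the left side of (3.4) is at most $\omega^{-2}\sum_l\beta_l\le t$. Hence $T(\lambda)$ holds, and so does $T(1-\varepsilon)$. □

We can now compare these results with [1]. Remark 8 of that paper regards its criterion and that of Gutiérrez as not directly comparable. As conditions on the constants, they can in fact be compared. The definition of $b$ gives $\|\Gamma F''(x_0)\|\le b$, so $c$ may be replaced by $c'=\min\{b,c\}$ in (1.3).

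**Proposition 11.** *Let $a,b,c,\eta>0$. Assume, as in* [1, Lemma 1] *with $s=\delta/2$, that some $s\in(0,1)$ satisfies*

$$2bs^2+cs=c+a\eta,\qquad b\eta\le1-s.$$

*Then (1.4), with $c'$ in place of $c$, has a solution in $[0,2\eta]$.*

*Proof.* Put $u=1-s$, $C=c'\eta$ and $A=a\eta^2$. The hypotheses give $C\le u$ and $A\le uD$, where $D=2(1-u)^2-C\ge0$. Evaluating (1.4) at $t=2\eta$, we see that it suffices to prove $2C+\frac43uD\le1$.

If $u\ge\frac12$, the left side is at most $2C+2D=4(1-u)^2\le1$. If $u\le\frac12$, it increases with $C$, and at $C=u$ it equals

$$2u+\tfrac43u(2-u)(1-2u)\le2u+(1-2u)=1.\qquad\square$$

**Remark 12.** The sequence (1.5) is not itself a Newton sequence, but it admits a similar test. Write $d_{j+1}=H_jd_j^2$, and use bars for the sequence started from $\kappa\eta$, where $\kappa^{2^k}=4$. Suppose that

$$b\bar t_j<1\quad(j\le k+1),\qquad\bar d_{k+1}\le\bar d_k.\tag{3.5}$$

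Then the sequence started from $\eta$ converges to a limit below $1/b$.

Indeed, as in Lemma 1(a), $t_k\le\bar t_k$ and $d_k\le\bar d_k/4$. Since $\sum_{l\ge0}4^{-2^l}<\frac13$, induction on $l$ gives

$$d_{k+l}\le4^{-2^l}\bar d_k,\qquad t_{k+l+1}\le\bar t_k+\bar d_k/3,\qquad H_{k+l}\le\bar H_k\le1/\bar d_k.$$

Conversely, (3.5) holds whenever the barred sequence stays below $1/b$. In that case $\bar H_j$ is nondecreasing, so the ratios $q_j=\bar d_{j+1}/\bar d_j$ satisfy $q_{j+1}\ge q_j^2$. Convergence then forces $q_k<1$. Thus (3.5) determines the convergence range of (1.5) within the factor $4^{2^{-k}}$, for all $a,b,c>0$. □

**Example 13.** On $\mathbb R^2$ let $x_0=0$ and $F(x)=x-\eta-G(x)$, where

$$\eta=(1,\ 0.2),\qquad G(\xi)=(0.02\,\xi_2^2,\ 0.52\,\xi_1\xi_2).$$

In every norm,

$$\|\Gamma F(0)\|\,\|\Gamma F''(0)\|\ge\rho(G'(\eta))\ge0.52.$$

So the conditions of Kantorovich, Huang and Gutiérrez fail in every norm. By Proposition 11, so does the condition of [1, Lemma 1].

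Take $N=2$, $k=2$, $\kappa=\frac32$ and $\mu=\frac54$. Table 1 shows, to three decimals, the terms that have to be inspected.

**Table 1**

| $j$ | $s_j$ | $\rho(G'(s_j))$ |
|---|---|---|
| 0 | (0, 0) | 0 |
| 1 | (1.500, 0.300) | 0.782 |
| 2 | (1.515, 1.374) | 0.835 |
| 3 | (1.546, 1.517) | 0.859 |
| 4 | (1.547, 1.534) | 0.861 |

The sequence is regular up to $N+k=4$. Theorem 9 therefore applies to $F$. It also applies to every operator on a product of two Banach spaces that satisfies (3.1) with these data and whose domain contains $\overline U(x_0,s_4)$. □
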